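\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{An Approximation Scheme for the\\ Static Probabilistic Lot-Sizing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The static probabilistic lot-sizing problem asks for a cheapest production plan, fixed in advance, that avoids stockouts over the whole horizon with probability at least $1-\epsilon$. We give a deterministic approximation scheme for independent demands with arbitrary bounded integer distributions. It returns a plan whose cost is at most $1+\delta$ times the optimum and whose stockout probability is at most $(1+\delta)\epsilon$, in time $2^{\poly(1/\delta)}$ times a polynomial in the input length. The scheme rests on a stochastic counterpart of the regeneration property of deterministic lot-sizing. The same property gives, for fixed $\delta$, a polynomial-size integral formulation with these guarantees and no scenario variables. For log-concave densities, the service level can be met without violation. Unless $\mathrm P=\mathrm{NP}$, independence cannot be dropped, the violation cannot be removed in general, and the dependence on $1/\delta$ cannot be made polynomial.
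\end{abstract}

\section{Introduction}

This paper concerns the approximability of the static probabilistic lot-sizing (SPLS) problem. A planner fixes the setups and production quantities of $n$ periods before any demand is observed. The goal is to minimize the setup, production and expected holding costs, while the probability that a stockout ever occurs is at most $\epsilon$. We ask when near-optimal plans can be found in polynomial time.

The deterministic uncapacitated problem is well understood. \citet{WW} solve it by splitting the horizon into regeneration intervals, which begin and end with no stock, and \citet{BVW} describe its convex hull. Static plans with a separate service level for each period reduce essentially to the deterministic problem \citep{BT}. For adaptive policies with independent demands and convex costs, \citet{Halman} give a fully polynomial approximation scheme. A joint service level is harder, because the risk that a static plan incurs in one period depends on all its earlier decisions.

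\citet{BR} introduce SPLS and solve a variant by branch and bound, and \citet{K12} applies branch and cut. \citet{LK} derive facet-defining inequalities that link the setups to the chance constraint, and obtain the convex hull when $\epsilon=0$. \citet{ZGL} give further inequalities and extended formulations. \citet{ZGA} show that a variant with Wagner--Whitin-type costs is polynomially solvable when the number of scenarios is fixed. \citet{GC} develop a partial sampling method for the capacitated problem. None of these methods is known to find near-optimal plans in polynomial time, even if the demands are independent and uniform, as in the experiments of \citet{LK}.

General chance-constrained programs are usually sampled \citep{LA} or replaced by conservative convex programs \citep{NS}. With finitely many scenarios they are NP-hard, even if only the right-hand side is random \citep{LAN}. The closest approximation result that we know is due to \citet{XA}. For a class of covering problems, they find solutions whose cost and violation probability are both within constant factors of their targets, but the two factors do not tend to one together. Approximation schemes are known for a single random knapsack constraint \citep[see, e.g.,][]{LY}.

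We give what is, to our knowledge, the first approximation scheme for SPLS. It applies to independent demands and arbitrary nonnegative costs, and its running time is polynomial in $\log(1/\epsilon)$. The main step is structural (Section~\ref{sec:structure}): at a small extra cost, any plan can be cut into independent intervals, in each of which a bounded number of periods controls the risk. In Section~\ref{sec:algorithm}, we derive an integral network formulation and then the scheme. In Section~\ref{sec:hard}, we prove three complementary hardness results. In particular, the model of \citet{LK} with an arbitrary list of scenarios has no such scheme unless $\mathrm P=\mathrm{NP}$.

\section{Problem Formulation}\label{sec:model}

Write $[j]=\{1,\dots,j\}$ and $N=[n]$. Period $t\in N$ has a setup cost $f_t$, a unit production cost $c_t$ and a unit holding cost $h_t$, all nonnegative. Its demand is $\xi_t\ge0$, and $S_t=\xi_1+\dots+\xi_t$, with $S_0=0$.

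A \emph{plan} is a vector of cumulative production quantities $0=Y_0\le Y_1\le\dots\le Y_n$. It produces $y_t=Y_t-Y_{t-1}$ in period $t$. The setup variable $x_t$ is $1$ if $y_t>0$ and $0$ otherwise. Let $I_t(v)=\EE(v-S_t)^+$. The \emph{cost} and the \emph{risk} of a plan are
\[
C(Y)=\sum_{t\in N}\big(f_tx_t+c_ty_t+h_tI_t(Y_t)\big),\qquad
R(Y)=\PP(S_t>Y_t\text{ for some }t\in N).
\]
In this notation, the problem of \citet{LK} is
\[
\OPT(\epsilon)=\min\{C(Y):R(Y)\le\epsilon\}.
\]
We assume $0<\epsilon\le1/2$. For $\delta\in(0,1]$, a \emph{$\delta$-solution} is a plan with $C(Y)\le(1+\delta)\OPT(\epsilon)$ and $R(Y)\le(1+\delta)\epsilon$.

Unless stated otherwise, the demands are integers and $S_n\le U$ for a given positive integer $U$. All numbers are rational and encoded in binary. Independent demands are given by lists of values and probabilities or, more generally, by polynomial-time routines that return the rational numbers $\PP(\xi_t\le v)$. Our main result is the following.

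\begin{theorem}\label{thm:main}
If the demands are independent, then a $\delta$-solution can be computed deterministically in time $2^{\poly(1/\delta)}$ times a polynomial in the input length.
\end{theorem}

We record three elementary facts, which do not require independence. First, $I_t$ is nondecreasing and $1$-Lipschitz, and $\xi_t\ge0$ gives
\begin{equation}\label{eq:growth}
I_t(Y_t)\le I_{t-1}(Y_{t-1})+y_t .
\end{equation}
Second, let $a_0=0$, $a_1,\dots,a_n\ge0$ and $b_t=\min_{u\ge t}a_u$. Then $b_0=0$, and $b_{t-1}<b_t$ forces $b_{t-1}=a_{t-1}$. Hence
\begin{equation}\label{eq:suffix}
0\le b_t-b_{t-1}\le(a_t-a_{t-1})^+ .
\end{equation}

Third, a plan can be \emph{rounded at random} to a set of integers that contains $0$ and a number at least $Y_n$. Draw a single uniform $\alpha\in[0,1)$. If $Y_t$ lies between consecutive points $\gamma<\gamma'$ of the set, replace it by $\gamma'$ when $Y_t>\gamma+\alpha(\gamma'-\gamma)$, and by $\gamma$ otherwise. This applies the same nondecreasing map to every $Y_t$, so it gives a plan with no new setups. It also preserves each $Y_t$ in expectation.

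The function $I_t$ is affine between consecutive integers. Thus, by truncating at $U$ and rounding to the integers, we can replace any plan by an integer plan in $[0,U]^n$ of no greater cost or risk, whose $t$-th entry is at least $\min\{\lfloor Y_t\rfloor,U\}$. At most $n+1$ outcomes of the rounding need to be tried.

\section{The Structure of Near-Optimal Plans}\label{sec:structure}

In this section and the next, the demands are independent, and $\eta=1/\lceil100/\delta\rceil$. We first review the existing ways of controlling the risk. We then propose a new upper bound on it, and show that this bound loses almost nothing.

\subsection{Existing Studies}

Scenario formulations use one binary variable per scenario. Independent demands have exponentially many scenarios, and a sample that detects a risk of $\epsilon$ needs order $1/\epsilon$ of them.

Boole's inequality $R(Y)\le\sum_t\PP(S_t>Y_t)$ avoids scenarios, but it counts a lasting stockout many times. Suppose that $\xi_1=1$ with probability $\epsilon$ and that there is no other demand. Producing nothing is then feasible and free, yet the bound equals $n\epsilon$. One might instead inspect only a few periods. The next example shows that this fails too.

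\begin{example}
Let $\xi_t=2^t$ with probability $\epsilon/n$ and $\xi_t=0$ otherwise, and let $Y_t=2^t-1$. Period $t$ has a stockout exactly when $\xi_t>0$. The risk is of order $\epsilon$, but any $k$ periods account for at most $k\epsilon/n$ of it.
\end{example}

In this example the expected stock keeps growing. We will show that such growth is the only obstacle, and that it can be used to decouple the horizon. Let $Q(X,\ell)=\sup_a\PP(a\le X\le a+\ell)$. Adding an independent summand to $X$ cannot increase $Q(X,\ell)$. We use the Kolmogorov--Rogozin inequality \citep{Rogozin}: there is an absolute constant $c_0$ such that, for independent $X_1,\dots,X_M$ and $\ell>0$,
\begin{equation}\label{eq:KR}
Q(X_1+\dots+X_M,\ell)\le c_0\Big(\sum_{i=1}^M\big(1-Q(X_i,\ell)\big)\Big)^{-1/2}.
\end{equation}

\subsection{A New Bound on the Risk}

For $1\le t\le u\le n$, fix integers $m_t$ and $q_{tu}$ such that
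\begin{align}
\PP(S_t<m_t)&<1/2, & \PP(S_t\le m_t)&\ge1/4,\label{eq:m}\\
\PP(S_u-S_t<q_{tu})&\le2\eta, & \PP(S_u-S_t\le q_{tu})&>\eta.\label{eq:q}
\end{align}
Appendix~\ref{app:prob} shows how to compute these integers, and how to estimate every probability and expectation that we need.

A \emph{checkpoint} is a pair $(u,z)$ consisting of a period $u$ and an integer \emph{level} $z$. A \emph{block} of length $k\ge1$ is a sequence of checkpoints $\beta=((u_0,z_0),\dots,(u_k,z_k))$ with $0\le u_0<\dots<u_k\le n$. Its risk is
\[
\rho(\beta)=\PP\big(z_0+S_{u_i}-S_{u_0}>z_i\text{ for some }i\in[k]\big).
\]
Thus a block restarts the cumulative demand at the known value $z_0$, as a regeneration interval does.

A \emph{chain} is a sequence of blocks $\beta_1,\dots,\beta_G$. The first block starts at $(0,0)$, every other block starts at the last checkpoint of its predecessor, and the last block ends in period $n$. A plan \emph{obeys} the chain if, for every $t\in N$,
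\begin{equation}\label{eq:obey}
Y_t\ge\min\{U,\;z-q_{tu}\},\quad\text{where $(u,z)$ is the first checkpoint with $u\ge t$.}
\end{equation}

For $\rho\in[0,1]^G$, let
\[
\Phi(\rho)=1-\prod_g(1-\rho_g)=\sum_g\rho_g\prod_{g'<g}(1-\rho_{g'}).
\]
This function is nondecreasing and $1$-Lipschitz in each argument. In addition, for $\rho,\rho'\in[0,1]^G$ and $\kappa\ge1$,
\begin{equation}\label{eq:Phi}
\rho'\le\kappa\rho\quad\Longrightarrow\quad\Phi(\rho')\le\kappa\,\Phi(\rho).
\end{equation}
To see this, replace $\rho'_g$ by $\max\{\rho_g,\rho'_g\}$ and compare the two sums term by term.

\begin{proposition}\label{prop:valid}
If $Y$ obeys the chain $\beta_1,\dots,\beta_G$, then
\[
(1-2\eta)R(Y)\le\Phi\big(\rho(\beta_1),\dots,\rho(\beta_G)\big).
\]
\end{proposition}

\begin{proof}
Let $E$ be the event that $S_u>z$ at some checkpoint $(u,z)$. The events that define the numbers $\rho(\beta_g)$ involve disjoint sets of demands, so they are independent. If none of them occurs, then induction over the blocks shows that $E$ does not occur. Hence $\PP(E)\le\Phi(\rho(\beta_1),\dots,\rho(\beta_G))$.

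We now argue as in the L\'evy--Ottaviani maximal inequality. Condition on the first stockout being in period $t$, and take $(u,z)$ from \eqref{eq:obey}. Then $Y_t<U$, so $S_t>Y_t\ge z-q_{tu}$. By independence and \eqref{eq:q}, we have $S_u-S_t\ge q_{tu}$ with conditional probability at least $1-2\eta$, and then $E$ occurs. Summing over $t$ gives $\PP(E)\ge(1-2\eta)R(Y)$.
\end{proof}

\subsection{Strength of the Bound}

We first restrict the plans to a grid $\Gamma$. For each $t\in N$, form the sequence that starts at $m_t$ and moves from $\gamma$ to $\gamma+\max\{1,\lfloor\eta(\gamma-m_t)/4\rfloor\}$. Let $\Gamma$ consist of $0$, $U$ and all terms of these sequences that are below $U$. Then $|\Gamma|=O(n\eta^{-1}\log(2U))$. By \eqref{eq:m}, $I_t(\gamma)\ge(\gamma-m_t)/4$ for $\gamma\ge m_t$. Therefore consecutive points $\gamma<\gamma'$ of $\Gamma$ satisfy
\begin{equation}\label{eq:cell}
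\gamma'-\gamma\le\max\{1,\eta I_t(\gamma)\}\quad\text{whenever }\gamma\ge m_t.
\end{equation}

\begin{proposition}\label{prop:grid}
For every plan $Y$ with $R(Y)\le1/2$, there is a plan $\bar Y\in\Gamma^n$ with $C(\bar Y)\le(1+\eta)^2C(Y)$ and $\bar Y_t\ge\min\{\lfloor Y_t\rfloor,U\}$ for all $t$. In particular, $R(\bar Y)\le R(Y)$.
\end{proposition}

\begin{proof}
We may assume that $Y$ is an integer plan in $[0,U]^n$. By \eqref{eq:m}, $Y_t\ge m_t$. Put $a_t=Y_t+\eta I_t(Y_t)$ and $Y'_t=\min\{U,\min_{u\ge t}a_u\}$. By \eqref{eq:growth} and \eqref{eq:suffix}, $Y'$ is a plan that produces at most $(1+\eta)y_t$ in period $t$. Since $Y_t\le Y'_t\le a_t$, we get $C(Y')\le(1+\eta)C(Y)$.

Round $Y'$ at random to $\Gamma$. If $Y'_t$ lies between grid points at distance one, then the expected holding cost of period $t$ is unchanged. Otherwise, by \eqref{eq:cell}, it grows by a factor of at most $1+\eta$. So some outcome $\bar Y$ has the stated cost.

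Finally, every interval $[Y_u,a_u]$ meets $\Gamma$. Indeed, if the integer $Y_u$ lies strictly between consecutive points $\gamma<\gamma'$, then $\gamma'-\gamma>1$, and \eqref{eq:cell} gives $\gamma'\le\gamma+\eta I_u(\gamma)\le a_u$. Now $Y'_t$ equals $U$ or some $a_u$ with $u\ge t$. Hence $[Y_t,Y'_t]$ meets $\Gamma$, and $\bar Y_t\ge Y_t$.
\end{proof}

Next we bound the number of checkpoints. If the expected stock is small in some period, then the stock cannot have had many chances to rise before that period.

\begin{proposition}\label{prop:few}
Let $R(Y)\le1/2$, $Z_t=Y_t-S_t$ and $\lambda>0$. Suppose that the periods $t_0<\dots<t_k$ satisfy $\EE Z_{t_k}^+\le2\lambda/\eta$ and
\[
\PP(Z_{t_i}-Z_{t_{i-1}}>\lambda)>\eta,\qquad i\in[k].
\]
Then $k=O(\eta^{-5})$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Write $Z=Z_{t_k}$ and $H=2\lambda/\eta$. Let $A$ be the event that there is no stockout, so that $\PP(A)\ge1/2$. The variables $D_i=Z_{t_i}-Z_{t_{i-1}}$ are independent. For an interval $F\subseteq[k]$, let $D_F=\sum_{i\in F}D_i$. Call $F$ \emph{tight} if $\PP(a_F\le D_F\le a_F+\lambda/4)\ge1-\eta$ for some number $a_F$. Subintervals of a tight interval are tight.

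First, we claim that
\begin{equation}\label{eq:drift}
\PP(D_F\ge|F|\lambda/2)\ge1-\eta\quad\text{if $F$ is tight.}
\end{equation}
If $\{i\}$ is tight, then $\PP(D_i>\lambda)>\eta$ forces $a_{\{i\}}>3\lambda/4$. Suppose that $F=F'\cup\{i\}$ is tight, where $i$ is its last index. Since $3\eta<1$, the three events that define the tightness of $F$, $F'$ and $\{i\}$ can occur together. Hence $a_F+\lambda/4\ge a_{F'}+a_{\{i\}}$, so $a_F\ge a_{F'}+\lambda/2$. The claim follows by induction.

Second, we claim that
\begin{equation}\label{eq:drop}
\EE\big[(-D_F)^+\mathbf 1_A\big]\le H/\eta\quad\text{if }\PP(D_F\ge0)\ge\eta.
\end{equation}
Let $D'_F$ be a copy of $D_F$ that is independent of all demands. Then $Z-D_F+D'_F$ has the same distribution as $Z$. On $A\cap\{D'_F\ge0\}$, its positive part is at least $(-D_F)^+$. Taking expectations proves \eqref{eq:drop}.

Now split $[k]$ from left to right into $F_1,\{i_1\},\dots,F_M,\{i_M\},F_{M+1}$, where each $F_j$ is tight, possibly empty, and as long as possible. The $M$ disjoint intervals $F_j\cup\{i_j\}$ are not tight. If $M\ge1$, then \eqref{eq:KR} gives $Q(Z,\lambda/4)\le c_0(M\eta)^{-1/2}$. On the other hand, Markov's inequality gives $\PP(0\le Z\le4H)\ge1/4$. The interval $[0,4H]$ is covered by $32/\eta$ intervals of length $\lambda/4$, so $Q(Z,\lambda/4)\ge\eta/128$. Therefore $M=O(\eta^{-3})$.

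By \eqref{eq:drift}, \eqref{eq:drop} and $\PP(A)-\eta\ge1/4$,
\[
\EE[D_{F_j}\mathbf 1_A]\ge|F_j|\lambda/8-H/\eta,\qquad
\EE[D_{i_j}\mathbf 1_A]\ge-H/\eta.
\]
The left-hand sides sum to $\EE[(Z-Z_{t_0})\mathbf 1_A]$, which is at most $H$ because $Z_{t_0}\ge0$ on $A$. Thus $(k-M)\lambda/8\le H+(2M+1)H/\eta$, and $k=O(\eta^{-5})$.
\end{proof}

We can now prove the regeneration property. Let $L=\eta^{-2}$. For integers $0\le r<L$ and $0\le j\le\lceil\log_2U\rceil$, put
\[
\Delta_r(j)=\eta^{-1}\sum_{\substack{0\le i<j\\ i\equiv r\ (\mathrm{mod}\ L)}}2^i .
\]
Let $\mathcal Z$ be the set of all numbers $\gamma+\Delta_r(j)$ with $\gamma\in\Gamma$. Its size is polynomial in $1/\eta$ and the input length, and it does not depend on the costs.

\begin{proposition}\label{prop:regen}
There is an integer $K=O(\eta^{-7})$ with the following property. For every plan $Y$ with $R(Y)\le1/2$, there are a plan $\bar Y\in\Gamma^n$ and a chain $\beta_1,\dots,\beta_G$ that it obeys, such that
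\begin{enumerate}
\item[(i)] $C(\bar Y)\le(1+\eta)^4(1+3\eta)\,C(Y)$;
\item[(ii)] every block has length at most $K$, and all levels belong to $\mathcal Z$;
\item[(iii)] $\Phi(\rho(\beta_1),\dots,\rho(\beta_G))\le R(Y)/(1-2\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:grid}, we may assume $Y\in\Gamma^n$ at the price of a factor $(1+\eta)^2$ in cost. Let $Z_t=Y_t-S_t$, and define
\[
J_t=\min_{u\ge t}I_u(Y_u),\qquad 0\le t\le n.
\]
This is the part of the expected stock that is never used up. By \eqref{eq:growth} and \eqref{eq:suffix},
\begin{equation}\label{eq:J}
J_0=0,\qquad 0\le J_t-J_{t-1}\le y_t,\qquad J_t\le I_t(Y_t).
\end{equation}
The \emph{scale} $j(t)$ of period $t$ is the smallest integer $j\ge0$ with $J_t\le2^j$. It is nondecreasing in $t$ and at most $\lceil\log_2U\rceil$. If $b$ is the last period of its scale, then $b=n$ or $J_b<J_{b+1}$. In both cases,
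\begin{equation}\label{eq:last}
\EE Z_b^+=J_b\le2^{j(b)}.
\end{equation}

\emph{The plan.} We add a large amount of stock once every $L$ scales. The offset is chosen by averaging, as in the shifting technique of \citet{HM}. With $|\cdot|$ denoting length, let
\[
\psi_r(v)=\eta v+\frac2\eta\sum_{\substack{i\ge0\\ i\equiv r\ (\mathrm{mod}\ L)}}\big|[2^{i-1},2^i]\cap[0,v]\big|,
\qquad Y^r_t=Y_t+\psi_r(J_t).
\]
By \eqref{eq:J}, $Y^r$ is a plan with no new setups. The average of $\psi_0,\dots,\psi_{L-1}$ vanishes at $0$ and has slope at most $\eta+2/(\eta L)=3\eta$. Hence, on average over $r$, the production and the expected stock of every period grow by a factor of at most $1+3\eta$. Fix $r$ with $C(Y^r)\le(1+3\eta)C(Y)$.

Let $\lambda_j=\eta2^{j-1}$. We claim that $\psi_r(J_t)\ge\Delta_r(j(t))+\lfloor\lambda_{j(t)}\rfloor$. If $j(t)=0$, then the right-hand side is zero. Otherwise the claim follows from $J_t>2^{j(t)-1}$. Applying Proposition~\ref{prop:grid} to $Y^r$, we obtain a plan $\bar Y\in\Gamma^n$ that satisfies (i) and
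\begin{equation}\label{eq:raised}
\bar Y_t\ge\min\big\{U,\;Y_t+\Delta_r(j(t))+\lfloor\lambda_{j(t)}\rfloor\big\}.
\end{equation}

\emph{The checkpoints.} Treat each scale $j$ that occurs in $N$ separately. Mark its last period, and scan its other periods backwards. Mark $t$ if $\PP(Z_u-Z_t>\lambda_j)>\eta$, where $u$ is the period marked most recently. By \eqref{eq:last} and Proposition~\ref{prop:few}, each scale has $O(\eta^{-5})$ marked periods. The checkpoints are $(0,0)$ and the pairs $(u,Y_u+\Delta_r(j(u)))$ with $u$ marked.

Let $t\in N$, and let $u\ge t$ be the first marked period. These periods have the same scale $j$, and
\[
\PP(S_u-S_t<Y_u-Y_t-\lambda_j)=\PP(Z_u-Z_t>\lambda_j)\le\eta.
\]
By \eqref{eq:q}, $q_{tu}\ge Y_u-Y_t-\lambda_j$. By integrality, $Y_u-q_{tu}\le Y_t+\lfloor\lambda_j\rfloor$. Together with \eqref{eq:raised}, this shows that $\bar Y$ satisfies \eqref{eq:obey}.

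\emph{The blocks.} Split $N$ into the maximal intervals $(\tau,\tau']$ on which $\Delta_r(j(t))$ is constant. Each such interval consists of at most $L$ complete scales, so $\tau'$ is marked. Its block is formed by the checkpoints in $[\tau,\tau']$. This proves (ii) with $K=O(L\eta^{-5})$.

Consider the $g$-th interval $(\tau,\tau']$, and let $d=\Delta_r(j(\tau'))-\Delta_r(j(\tau))$. If $\tau>0$, then $d\ge2^{j(\tau)}/\eta$, so \eqref{eq:last} and Markov's inequality give $\PP(Z_\tau>d)\le\eta$. The same bound holds if $\tau=0$, because $Z_0=0\le d$. The event that defines $\rho(\beta_g)$ is
\[
S_u-S_\tau>Y_u-Y_\tau+d\quad\text{for some marked }u\in(\tau,\tau'].
\]
It is independent of $\xi_1,\dots,\xi_\tau$. If it occurs and $Z_\tau\le d$, then $S_u>Y_u$.

Let $A_\tau$ be the event that $Y$ has no stockout up to period $\tau$. Let $p_g$ be the conditional probability, given $A_\tau$, that $Y$ has a stockout in $(\tau,\tau']$. Since $\PP(A_\tau)\ge1/2$,
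\[
p_g\ge\rho(\beta_g)\,\PP(Z_\tau\le d\mid A_\tau)\ge(1-2\eta)\rho(\beta_g).
\]
Finally, $\Phi(p_1,\dots,p_G)=R(Y)$, so (iii) follows from \eqref{eq:Phi}.
\end{proof}

\section{A new formulation that exploits the regeneration property}\label{sec:algorithm}

For $v\in\Gamma$, compute $\hat I_t(v)\in[I_t(v),(1+\eta)I_t(v)]$. In this section, costs are measured with $\hat I_t$ in place of $I_t$, and all blocks satisfy condition (ii) of Proposition~\ref{prop:regen}.

A \emph{piece} is a block together with values $Y_{u_0}\le Y_{u_0+1}\le\dots\le Y_{u_k}$ in $\Gamma$ that satisfy \eqref{eq:obey} for $u_0<t\le u_k$. Its \emph{start} is $(u_0,z_0,Y_{u_0})$ and its \emph{end} is $(u_k,z_k,Y_{u_k})$. Its cost is the cost of the periods in $(u_0,u_k]$, and its risk is the risk of its block.

Let $\omega=\eta\epsilon/n$, and let $\mathcal W$ be the set of the $O(n/\eta)$ multiples of $\omega$ in $[0,(1+5\eta)\epsilon]$. A \emph{catalog} assigns to every positive $\sigma\in\mathcal W$ a set of pieces $\mathcal C_\sigma$ such that
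\begin{enumerate}
\item[(a)] every piece in $\mathcal C_\sigma$ has risk at most $(1+\eta)\sigma$;
\item[(b)] for every piece of risk at most $\sigma$, the set $\mathcal C_\sigma$ contains a piece with the same start and end and no greater cost.
\end{enumerate}
A catalog defines an acyclic network. The nodes are the tuples $(u,z,v,w)\in\{0,\dots,n\}\times\mathcal Z\times\Gamma\times\mathcal W$, where $w$ records the risk spent so far. The source is $(0,0,0,0)$, and the sinks are the nodes with $u=n$. Consider a piece in $\mathcal C_\sigma$ from $(u,z,v)$ to $(u',z',v')$, and let $w'$ be $w+(1-w)\sigma$ rounded up to a multiple of $\omega$. If $w,w'\in\mathcal W$, then the piece gives an arc of the same cost from $(u,z,v,w)$ to $(u',z',v',w')$.

\begin{proposition}\label{prop:path}
For any catalog, every source--sink path gives a plan of risk at most $(1+\delta)\epsilon$, and some path has cost at most $(1+\delta)\OPT(\epsilon)$.
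\end{proposition}

\begin{proof}
The map $w\mapsto w+(1-w)\sigma$ is nondecreasing and $1$-Lipschitz. Hence, after arcs taken from $\mathcal C_{\sigma_1},\dots,\mathcal C_{\sigma_g}$,
\[
\Phi(\sigma_1,\dots,\sigma_g)\le w\le\Phi(\sigma_1,\dots,\sigma_g)+g\omega.
\]
A path gives a chain and a plan that obeys it. By (a), \eqref{eq:Phi} and Proposition~\ref{prop:valid}, the risk of this plan is at most $(1+\eta)(1+5\eta)\epsilon/(1-2\eta)\le(1+\delta)\epsilon$.

Conversely, apply Proposition~\ref{prop:regen} to an optimal plan. Let $\sigma_g$ be the smallest positive multiple of $\omega$ that is at least $\rho(\beta_g)$. There are at most $n$ blocks, so all $\sigma_g$ and all resulting values of $w$ are at most $\epsilon/(1-2\eta)+2n\omega\le(1+5\eta)\epsilon$. By (b), there is a path of cost at most $(1+\eta)^5(1+3\eta)\OPT(\epsilon)\le(1+\delta)\OPT(\epsilon)$.
\end{proof}

As in \citet{MRC}, the dynamic program yields an extended formulation.

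\begin{proposition}\label{prop:LP}
For fixed $\delta$, one can construct in polynomial time, without knowing the costs, a network-flow extended formulation of a polytope $\mathcal P$ in the variables $(\mathbf x,\mathbf y,\mathbf s)$ with the following properties. Every vertex of $\mathcal P$ is a plan of risk at most $(1+\delta)\epsilon$, with $s_t=\hat I_t(Y_t)$. Moreover, for all $\mathbf f,\mathbf c,\mathbf h\ge0$,
\[
\min\{\mathbf f^\top\mathbf x+\mathbf c^\top\mathbf y+\mathbf h^\top\mathbf s:(\mathbf x,\mathbf y,\mathbf s)\in\mathcal P\}\le(1+\delta)\OPT(\epsilon).
\]
\end{proposition}

\begin{proof}
There are $(n|\mathcal Z|)^{O(K)}$ blocks. Estimate their risks from above within a factor $1+\eta$, and let $\mathcal C_\sigma$ contain all pieces whose estimated risk is at most $(1+\eta)\sigma$. This is a catalog for every choice of costs.

For a fixed block and fixed $\sigma$ and $w$, replace the corresponding arcs by a layered network. Its nodes are the pairs $(t,v)$ with $u_0\le t\le u_k$ and $v\in\Gamma$, where $v$ must satisfy \eqref{eq:obey} if $t>u_0$. Its arcs lead from $(t-1,v)$ to $(t,v')$ for $v'\ge v$, so its paths are exactly the pieces with this block. A unit of flow on such an arc contributes $\mathbf 1_{v'>v}$ to $x_t$, $v'-v$ to $y_t$, and $\hat I_t(v')$ to $s_t$.

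The whole network has polynomial size. Let $\mathcal P$ be the image of its unit-flow polytope. The vertices of the latter are paths, so Proposition~\ref{prop:path} completes the proof.
\end{proof}

The degree of the polynomial in Proposition~\ref{prop:LP} depends on $\delta$. To remove this dependence, we build the pieces one checkpoint at a time, and keep only one of any two pieces that have nearly the same effect on the future. Merging states by means of quantiles is in the spirit of the rounding of monotone branching programs \citep{GKM}.

\begin{proposition}\label{prop:catalog}
A catalog can be computed in time $2^{\poly(1/\eta)}$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
We treat each $\sigma$ and each start $(\tau,z_0,v_0)$ separately. Let $\theta=\eta/(24K)$. In this proof, a hat denotes an estimate from above within a factor $1+\theta^2$. Let $W_t=z_0+S_t-S_\tau$ and $T_t(x)=\PP(W_t>x)$.

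\emph{Test points.} Take $\hat T_t$ to be a monotone step function. Group the integers $x$ with $\hat T_t(x)\le2\sigma/\theta$ according to the value of $\lfloor\hat T_t(x)/(\theta\sigma)\rfloor$, and let $X_t$ contain one integer from each group. Then $|X_t|\le2\theta^{-2}+1$. On the grouped integers, $0\le\hat T_t-T_t\le2\theta\sigma$. Hence
\begin{equation}\label{eq:net}
T_t(x)\le\sigma/\theta\quad\Longrightarrow\quad|T_t(x)-T_t(x')|\le3\theta\sigma\text{ for some }x'\in X_t.
\end{equation}

\emph{Signatures.} Let $P$ be a piece that ends in period $t$, and let $E_P$ be the event that defines its risk. Put
\[
G_P(x)=\PP\big(E_P\cup\{W_t>x\}\big).
\]
This is the risk of the block obtained by replacing the last level $z$ by $\min\{z,x\}$, so it can be estimated. Call $P$ \emph{admissible} if its estimated risk is at most $(1+\eta)\sigma$. In that case $T_t\le G_P\le T_t+2\sigma$. On $X_t$ we therefore have $G_P\le3\sigma/\theta$ and $0\le\hat G_P-G_P\le3\theta\sigma$. The \emph{signature} of $P$ is the vector $(\lfloor\hat G_P(x)/(\theta\sigma)\rfloor)_{x\in X_t}$. Each entry takes $O(\theta^{-2})$ values, so there are $2^{\poly(1/\eta)}$ signatures.

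Let $P$ and $P'$ be admissible pieces with the same end and signature. Then $|G_P-G_{P'}|\le4\theta\sigma$ on $X_t$. Also, $|G_P(x)-G_P(x')|\le|T_t(x)-T_t(x')|$, and likewise for $P'$. By \eqref{eq:net},
\begin{equation}\label{eq:close}
|G_P(x)-G_{P'}(x)|\le
\begin{cases}10\theta\sigma&\text{if }T_t(x)\le\sigma/\theta,\\ 2\sigma&\text{otherwise.}\end{cases}
\end{equation}

\emph{Exchanging two pieces.} Consider a set of checkpoints later than $t$, such that $W$ exceeds at least one of them with probability at most $\sigma$. Let $V(w)$ be the probability that $w+S_u-S_t>z$ for some checkpoint $(u,z)$ of this set. Then $V$ is nondecreasing and $\EE V(W_t)\le\sigma$. For $a\in(0,1)$, choose an integer $x_a$ such that the events $\{V(W_t)>a\}$ and $\{W_t>x_a\}$ coincide. By independence, the block of $P$ followed by these checkpoints has risk
\[
\EE\big[\mathbf 1_{E_P}+(1-\mathbf 1_{E_P})V(W_t)\big]=\int_0^1G_P(x_a)\,da.
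\]
Since $\int_0^1T_t(x_a)\,da=\EE V(W_t)\le\sigma$, the values of $a$ with $T_t(x_a)>\sigma/\theta$ have measure at most $\theta$. By \eqref{eq:close}, replacing $P$ by $P'$ changes this risk by at most $12\theta\sigma$.

\emph{The algorithm.} Let $\mathcal L_0$ contain only the start, viewed as a piece of length zero. For $i=1,\dots,K$, extend each piece of $\mathcal L_{i-1}$ by one checkpoint to every possible new end $(u,z,v)$. For each new end, use the cheapest values in $\Gamma$ that satisfy \eqref{eq:obey}; they are found by a shortest-path computation. Let $\mathcal L_i$ contain one cheapest admissible extension for each end and signature. Put $\mathcal L_1,\dots,\mathcal L_K$ into $\mathcal C_\sigma$. The running time is as stated, and (a) holds.

To prove (b), let $P^*$ be a piece of length $k$ and risk at most $\sigma$ with the given start. Let $P^*_i$ be its initial part of length $i$. We show by induction on $i\le k$ that $\mathcal L_i$ contains a piece $P_i$ with two properties. It has the same end as $P_i^*$ and no greater cost, and its block followed by the remaining checkpoints of $P^*$ has risk at most $(1+12i\theta)\sigma$.

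This is clear for $i=0$. Given $P_{i-1}$, let $P$ be its extension to the end of $P_i^*$. It costs no more than $P_i^*$. Its risk is at most $(1+12K\theta)\sigma=(1+\eta/2)\sigma$, so it is admissible. Let $P_i$ be the piece kept for the end and signature of $P$. The remaining checkpoints belong to $P^*$, so $W$ exceeds one of them with probability at most $\sigma$. Hence exchanging $P$ for $P_i$ adds at most $12\theta\sigma$ to the risk, which completes the induction. The piece $P_k$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the catalog of Proposition~\ref{prop:catalog}, and find a shortest source--sink path in its network. Since $I_t\le\hat I_t$, Proposition~\ref{prop:path} shows that the path gives a $\delta$-solution.
\end{proof}

For continuous log-concave demands, the chance constraint need not be violated. The proof is in Appendix~\ref{app:logconcave}.

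\begin{theorem}\label{thm:exact}
Suppose that the demands are independent and have log-concave densities supported in $[0,U]$. Suppose also that their distribution functions have rational values, computable in polynomial time, at rational points, and that the input includes an upper bound $D$ on the density of $\xi_1$. Then a plan with $R(Y)\le\epsilon$ and $C(Y)\le(1+\delta)\OPT(\epsilon)$ can be computed within the time bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{remark}
We have not optimized the exponents, and the scheme is not practical as it stands. The proof also needs production to be uncapacitated, because the stock added in Proposition~\ref{prop:regen} may enlarge an individual lot considerably.
\end{remark}

\section{Hardness Results}\label{sec:hard}

In this section, we show that three features of Theorem~\ref{thm:main} are necessary. We begin with the assumption of independence.

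\begin{proposition}
There is a constant $\delta_0>0$ such that finding a $\delta_0$-solution is NP-hard when the demands are given by a list of equally likely scenarios, even if $\epsilon=0.01$.
\end{proposition}

\begin{proof}
For some constant $\gamma\in(0,1]$, it is NP-hard to distinguish cubic graphs $(V,E)$ that have a vertex cover of size at most $k$ from those in which every cover has size at least $(1+\gamma)k$ \citep{AK,CC}. We may assume that $|V|/2=|E|/3\le k\le|V|$.

Create $100k$ scenarios, and associate $|V|$ of them with the vertices. Let $M=|E|+1$. Each edge $\{a,b\}$ receives three consecutive periods, with setup costs $(1,1,0)$, holding costs $(1/|E|,0,2)$ and no unit production costs. The demands in these periods are $(1,0,M-1)$ in scenario $a$, $(0,M,0)$ in scenario $b$, and $(0,1,M-1)$ in all other scenarios.

Suppose that there is a cover of size at most $k$. For the edge $\{a,b\}$, produce $(0,M,0)$ if $a$ is in the cover, and $(1,0,M-1)$ otherwise. Only the scenarios of the cover have stockouts. Hence $\OPT(0.01)\le|E|+1$.

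Now suppose that every cover has size at least $(1+\gamma)k$. Take a plan of risk at most $(1+\gamma/2)\epsilon$, which we may assume to be integer. At most $(1+\gamma/2)k$ vertices have a scenario with a stockout, so these vertices leave at least $\gamma k/2\ge\gamma|E|/6$ edges uncovered.

Charge to each edge the costs of its first two periods and the holding cost of the period before them. The stock that enters its first period is the same nonnegative integer in all scenarios. If it is positive, then the charge is at least $2$. If it is zero, then one of the first two periods has a setup, so the charge is at least $1$. If, moreover, the edge is uncovered, then scenario $a$ forces a setup in the first period. Scenario $b$ forces either a second setup or the storage of at least $M-1$ units at the end of the first period. So every uncovered edge is charged at least $2$, and the plan costs at least $(1+\gamma/6)|E|$. For large graphs, $\delta_0=\gamma/12$ separates the two cases.
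\end{proof}

Next, the factor $1+\delta$ in the risk cannot be removed for general distributions.

\begin{proposition}
For every constant $\alpha\ge1$, it is NP-hard to find a plan with $R(Y)\le\epsilon$ and $C(Y)\le\alpha\OPT(\epsilon)$, even if the demands are independent and take three values each.
\end{proposition}

\begin{proof}
Given positive integers $a_1,\dots,a_n$, it is NP-complete to decide whether $\sum_te_ta_t=0$ for some nonzero $e\in\{-1,0,1\}^n$ \citep{WY}. Let $B=\sum_ta_t$ and $p=1/(4\lceil\alpha\rceil B)$. Let $\xi_t$ take the values $0,a_t,2a_t$ with probabilities $p,1-2p,p$. Set $h_n=1$, set all other costs to zero, and let $\epsilon=(1-(1-2p)^n-p^n)/2$. By symmetry, $\PP(S_n>B)=(1-\PP(S_n=B))/2$.

If no such $e$ exists, then $\PP(S_n=B)=(1-2p)^n$, and every feasible plan has $Y_n\ge B+1$. If one exists, then $\PP(S_n=B)\ge(1-2p)^n+p^n$. Producing $B$ units in period $1$ is then feasible, and it costs at most $pB\le1/(4\alpha)$. Any plan with $Y_n\ge B+1$ costs at least $\PP(S_n\le B)\ge1/2$. So $e$ exists if and only if the returned plan has $Y_n<B+1$.
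\end{proof}

Finally, the dependence on $1/\delta$ has the right form.

\begin{proposition}
Suppose that the demands are independent. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a $\delta$-solution in time polynomial in $1/\delta$ and the input length. Under the exponential time hypothesis, none does so in time $2^{o(\delta^{-1/15})}$ times a polynomial in the input length. Both statements hold even if $\mathbf f=\mathbf c=0$ and $\xi_t\le2n+1$.
\end{proposition}

\begin{proof}
We decide whether a graph on the vertex set $[n]$ has a clique of size $k\le n$. We may assume that $n$ is large. Let $p=n^{-12}$. The demand $\xi_t$ equals $2t$ with probability $2np$, and $2t+1$ with probability $p$. For each edge $\{s,t\}$ with $s<t$, it equals $2(t-s)$ with probability $p$. Otherwise it is zero. With $\Lambda=3n^2p$, the probability that at least $i$ demands are nonzero is at most $\Lambda^i$.

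For $T\subseteq[n]$, let $Y^T_t=2t$ if $t\in T$, and $Y^T_t=2t+1$ otherwise. Let $F_t$ be the event that $S_t=2t+1$ and $S_u\le2u+1$ for all $u$. Then $R(Y^T)=R(Y^\emptyset)+\PP(\bigcup_{t\in T}F_t)$. Considering the outcomes with at most one nonzero demand gives $R(Y^\emptyset)\le\Lambda^2$ and $\PP(F_t)=p+O(\Lambda^2)$.

For $s<t$, an outcome in $F_s\cap F_t$ has at least two nonzero demands. If it has exactly two, then the first is $\xi_s=2s+1$. The second equals $2(t-s)$, and it occurs in period $t$, because $S_u\le2u+1$ for $u<t$. This is possible exactly when $\{s,t\}$ is an edge. So $\PP(F_s\cap F_t)$ equals $p^2+O(\Lambda^3)$ for an edge, and $O(\Lambda^3)$ otherwise. An outcome in three of the events has at least three nonzero demands.

Let $\pi(T)=\sum_{t\in T}\PP(F_t)$, and let $e(T)$ be the number of edges inside $T$. Since $n^3\Lambda^3=o(p^2)$, the Bonferroni inequalities give
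\begin{equation}\label{eq:risk}
R(Y^T)=R(Y^\emptyset)+\pi(T)-p^2e(T)+o(p^2).
\end{equation}
Set $h_t=\PP(F_t)/(p\,\PP(S_t\le2t))$. These numbers can be computed exactly by dynamic programming, because the demands are small. Since $I_t(v+1)-I_t(v)=\PP(S_t\le v)$ for integer $v$, every unit of $Y_t$ above $2t$ costs $1+O(n^{-8})$, and
\begin{equation}\label{eq:cost}
C(Y^T)=C(Y^\emptyset)-\pi(T)/p=O(n^2).
\end{equation}

Let $\delta=p/n^3=n^{-15}$. For each of the polynomially many multiples $\epsilon$ of $p^2/4$ in $(0,(k+\frac12)p]$, compute a $\delta$-solution and make it integer as in Section~\ref{sec:model}. We claim that, if a clique $T^*$ of size $k$ exists, then one of these plans is $Y^T$ for a clique $T$ of size $k$.

We have $R(Y^{T^*})\le kp+o(p)$, so some run has $0\le\epsilon-R(Y^{T^*})\le p^2/4$. Its plan $Y$ satisfies
\begin{equation}\label{eq:output}
C(Y)\le C(Y^{T^*})+o(p),\qquad R(Y)\le R(Y^{T^*})+p^2/4+o(p^2).
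\end{equation}
Since $R(Y)<2np$, we have $Y_t\ge2t$ for all $t$. Let $T=\{t:Y_t=2t\}$. Then $R(Y)\ge|T|p(1-\Lambda)$, so $|T|\le k$. The cost bound gives $\sum_t(Y_t-2t)\le n-k$. Therefore $|T|=k$ and $Y=Y^T$. By \eqref{eq:cost} and \eqref{eq:output}, $\pi(T)\ge\pi(T^*)-o(p^2)$. Now \eqref{eq:risk} and \eqref{eq:output} give $e(T)\ge e(T^*)-1/4-o(1)$, so $T$ is a clique.

The clique problem is NP-hard, and under the exponential time hypothesis it cannot be solved in time $2^{o(n)}$ \citep{IPZ}. Both statements follow.
\end{proof}

\appendix

\section{Estimating probabilities and expected stock}\label{app:prob}

We use the standard method of approximating monotone functions by step functions \citep{Halman,GKM}.

\begin{proposition}
Let the demands be independent, and let $\alpha\in(0,1]$. The following can be estimated from above within a factor $1+\alpha$, in time polynomial in $1/\alpha$ and the input length: the risk of a given block; the functions $v\mapsto\PP(S_u-S_t>v)$ and $v\mapsto\PP(S_u-S_t\le v)$, by explicit monotone step functions; and $I_t(v)$ for a given integer $v$.
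\end{proposition}

\begin{proof}
For a block $((u_0,z_0),\dots,(u_k,z_k))$, define functions on the integers backwards in time, starting from $V_{u_k}(v)=\mathbf 1_{v>z_k}$. Let $V_t(v)=1$ if $t=u_i$ and $v>z_i$ for some $i\ge1$, and let $V_t(v)=\EE V_{t+1}(v+\xi_{t+1})$ otherwise. These functions are nondecreasing, and the risk of the block is $V_{u_0}(z_0)$. Let $p\le1/2$ be a lower bound on the probability of every atom of every demand, with $\log(1/p)$ polynomial in the input length. Every positive value of $V_t$ is at least $p^n$.

After each step of the recursion, round the positive values up to integer powers of $1+\alpha/(2n)$. The result is a nondecreasing step function $\sum_jw_j\mathbf 1_{v>v_j}$ with $O(n^2\alpha^{-1}\log(1/p))$ steps. The expectation needed in the next step is $\sum_jw_j\PP(\xi_{t+1}>v_j-v)$. It can be evaluated exactly, so the steps of the next function can be located by bisection. The total error factor is at most $(1+\alpha/(2n))^n\le1+\alpha$.

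A block of length one gives the tail function of $S_u-S_t$. The same argument for the variables $-\xi_i$ gives its distribution function. Finally, $I_t(v)=\sum_{w=0}^{v-1}\PP(S_t\le w)$, and the estimated sum can be evaluated one step at a time.
\end{proof}

To obtain \eqref{eq:m} and \eqref{eq:q}, take $\alpha=1$. Let $m_t$ be the smallest integer at which the estimated distribution function of $S_t$ is at least $1/2$. Let $q_{tu}$ be the smallest integer at which that of $S_u-S_t$ exceeds $2\eta$.

\section{Log-concave demands}\label{app:logconcave}

We use two known facts. First, a sum of independent log-concave variables is log-concave, and a log-concave density with standard deviation $\nu$ is at most $1/\nu$ \citep[Section~5]{LV}. Second, there is an absolute rational constant $\kappa\in(0,1]$ with the following property. Let $\mu$ be a product of one-dimensional log-concave distributions of variance one, let $A$ be a Borel set with $\mu(A)\ge1/2$, and let $A^a$ be its Euclidean $a$-neighborhood. Then
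\begin{equation}\label{eq:iso}
1-\mu(A^a)\le e^{-\kappa a}\big(1-\mu(A)\big).
\end{equation}
This is the integrated form of the Cheeger inequality, which holds in one dimension by \citet{Bobkov} and passes to products by \citet{BH}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\nu_t$ be the standard deviation of $S_t$, and let $b_t=\max\{\nu_t,1/D\}$. The density of $S_t$ is at most $1/b_t$. Hence every plan of risk at most $1/2$ satisfies
\begin{equation}\label{eq:floor}
I_t(Y_t)\ge\int_0^{b_t/2}\Big(\frac12-\frac v{b_t}\Big)\,dv=\frac{b_t}8.
\end{equation}
Let $a=\delta/100$, and round every demand up to a multiple of $a/(nD)$. A tilde refers to the rounded instance. We have $S_t\le\tilde S_t\le S_t+a/D$, so $R\le\tilde R$ and $\tilde C\le C$.

Let $Y$ be optimal for the original instance, and let $J_t=\min_{u\ge t}I_u(Y_u)$. Since $b_t$ is nondecreasing, \eqref{eq:floor} gives $J_t\ge b_t/8$. The relations \eqref{eq:J} do not use integrality. So the plan $Y'_t=Y_t+16aJ_t$ costs at most $(1+16a)\OPT(\epsilon)$, and $Y'_t\ge Y_t+a\nu_t+a/D$.

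Divide each demand by its standard deviation. By the Cauchy--Schwarz inequality, moving the resulting vector by a distance of at most $a$ changes $S_t$ by at most $a\nu_t$. Applying \eqref{eq:iso} to the set on which $Y$ has no stockout gives
\[
\tilde R(Y')\le\PP(S_t>Y_t+a\nu_t\text{ for some }t)\le e^{-\kappa a}\epsilon\le\frac{\epsilon}{1+\kappa a}.
\]

After a change of units, the rounded demands are integers. Apply Theorem~\ref{thm:main} to them, with risk level $\epsilon/(1+\kappa a)$ and accuracy $\kappa a$. It returns a plan $Y''$ with $R(Y'')\le\tilde R(Y'')\le\epsilon$ and $\tilde C(Y'')\le(1+a)(1+16a)\OPT(\epsilon)$. By \eqref{eq:floor},
\[
I_t(Y''_t)\le\tilde I_t(Y''_t)+a/D\le\tilde I_t(Y''_t)+8aI_t(Y''_t).
\]
Therefore $C(Y'')\le\tilde C(Y'')/(1-8a)\le(1+\delta)\OPT(\epsilon)$.
\end{proof}

\end{document}
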